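# Straight lines in output space rule out bad local minima in ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of a theorem of Kawaguchi and Bengio (2019): at every local minimum, a type of arbitrarily deep ResNet has the same loss as the best linear model on its input and its residual representation. The original proof treats full-rank and rank-deficient output layers by different arguments, and the second argument constructs a family of auxiliary local minima. We replace both by one identity, valid at every rank, that moves a single output unit along a straight line. The proof covers all losses and measures of the original theorem. It requires only that there be no more outputs than inputs, and we show that this condition is sharp.

## 1. Introduction

Training a neural network is a non-convex optimization problem, and it is NP-hard in the worst case (Blum & Rivest, 1992). Guarantees on local minima therefore have to use the structure of the model. For deep linear networks with no bottleneck and a convex differentiable loss, every local minimum is global (Laurent & von Brecht, 2018). For nonlinear networks, a more realistic goal is to compare local minima with the optimum of a simpler model.

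Shamir (2018) obtained such a comparison for a type of residual network (ResNet) with one output unit: no local minimum is worse than the best linear predictor. Kawaguchi and Bengio (2019) answered his question about multiple output units and determined the loss at every local minimum exactly. The obstacle was an output matrix that is rank-deficient but nonzero, for which they gave a separate argument.

This paper shows that the rank need not be considered at all. For each output unit, there is a direction in the last hidden layer that no other output unit reads. We increase the weight on this direction and send a residual feature through it, in an amount that makes the output exactly affine in the step size. The theorem then follows from one-sided derivatives of convex functions of one variable.

## 2. Preliminaries

We follow the setting of Kawaguchi and Bengio (2019).

### 2.1. Model

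The output of the network is

$$h(x,W,V,\theta)=W\bigl(x+Vz(x,\theta)\bigr)\in\mathbb R^{d_y},\tag{1}$$

with input $x\in\mathbb R^{d_x}$ and unconstrained matrices $W\in\mathbb R^{d_y\times d_x}$ and $V\in\mathbb R^{d_x\times d_z}$. The residual representation $z(x,\theta)\in\mathbb R^{d_z}$ is arbitrary. In particular, it may have any depth and non-differentiable activation functions. Fixed feature maps and bias terms can be absorbed into $x$ and $z$.

### 2.2. Optimization problem

Given a real-valued loss $\ell$ and a probability measure $\mu$ on pairs $(x,y)$, the objective is

$$L(W,V,\theta):=\mathbb E\bigl[\ell(h(x,W,V,\theta),y)\bigr].\tag{2}$$

All expectations are over $\mu$, and all functions of $(x,y)$ are taken to be measurable.

Our only condition on $\mu$ is that, for every local minimum $(W,V,\theta)$, the function $L(\cdot,\cdot,\theta)$ is finite near $(W,V)$. This always holds for a finite training set. Kawaguchi and Bengio (2019) assume more: at every local minimum, $L$ is differentiable in $(W,V)$ and the derivative commutes with the expectation (see their Eq. (3) and the start of the proof of their Lemma 2). Their condition implies ours, because a function that is differentiable at a point is finite near it.

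The two reference values are

$$L^*_{\{x\}}:=\inf_R\mathbb E[\ell(Rx,y)],\qquad L^*_{\{x,z(x,\theta)\}}:=\inf_{R^{(1)},R^{(2)}}\mathbb E\bigl[\ell(R^{(1)}x+R^{(2)}z(x,\theta),y)\bigr].$$

### 2.3. Background

The earlier theorem uses the following assumptions.

**PA1.** $d_y\le\min(d_x,d_z)$.

**PA2.** The function $\ell(\cdot,y)$ is convex and differentiable for each $y$.

**Proposition 1** (Kawaguchi & Bengio, 2019, Theorem 1). *Under PA1, PA2 and their condition on $\mu$, we have $L(W,V,\theta)=L^*_{\{x,z(x,\theta)\}}\le L^*_{\{x\}}$ at every local minimum $(W,V,\theta)$.*

The main task in its proof is to show that the gradient of $\ell$ is orthogonal, in expectation, to $z(x,\theta)$. The original argument has two branches.

1. If $\operatorname{rank}(W)=d_y$, it computes the derivative of $L$ in $V$ and cancels $W$.
2. If $\operatorname{rank}(W)<d_y$, it perturbs $V$ along a null vector of $W$. It shows with nested neighborhoods that the perturbed points are again local minima, and then subtracts the stationarity equations in $W$ at different local minima.

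Laurent and von Brecht (2018) use the same two branches for deep linear networks. Kawaguchi, Huang, and Kaelbling (2019) derive a ResNet guarantee for finite training sets from a general theorem on gradients at nearby parameters with the same output. Yun, Sra, and Jadbabaie (2019) treat several residual blocks, with a scalar output and additional conditions. Our proof does not rely on any of these results.

## 3. Main results

Section 3.1 states the general theorem, and Section 3.2 specializes it to least squares.

### 3.1. Result for arbitrary loss and arbitrary measure

**Assumption A1.** $d_y\le d_x$.

**Assumption A2.** The function $\ell(\cdot,y)$ is convex and differentiable for each $y$.

**Theorem 1.** *Let Assumptions A1 and A2 hold, and let $(W,V,\theta)$ be a local minimum of $L$. Then*

$$L(W,V,\theta)=L^*_{\{x,z(x,\theta)\}}\le L^*_{\{x\}}.\tag{3}$$

**Remark 1.** Theorem 1 contains Proposition 1. It drops the condition $d_y\le d_z$ and the assumed interchange of derivative and expectation. The original argument could also be adapted to give these two relaxations, so the contribution of this paper is the proof. Appendix C shows that Assumption A1 cannot be weakened.

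### 3.2. Result for squared loss and empirical measure

For a training set $((x_i,y_i))_{i=1}^m$, let $X$, $Y$ and $Z$ have rows $x_i^\top$, $y_i^\top$ and $z(x_i,\theta)^\top$. Write $P[M]$ for the orthogonal projection onto the column space of $M$, and $P_N[M]:=I-P[M]$. Theorem 1 also recovers the second theorem of Kawaguchi and Bengio (2019).

**Theorem 2.** *Let Assumption A1 hold, let $\ell(h,y)=\|h-y\|_2^2$, and let $\mu$ be the empirical measure. Then, at every local minimum,*

$$L(W,V,\theta)=\frac1m\|P_N[X]Y\|_F^2-\frac1m\bigl\|P[P_N[X]Z]\,Y\bigr\|_F^2.$$

## 4. Proof idea and additional results

This section states two lemmas and explains how they are used. Appendices A and B contain the complete proofs.

Fix $(W,V,\theta)$ and $\epsilon>0$, and abbreviate

$$z:=z(x,\theta),\qquad s:=x+Vz,\qquad h:=Ws,\qquad D:=\frac{\partial\ell(h,y)}{\partial h}\in\mathbb R^{1\times d_y}.$$

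Let $e_k$ be the $k$-th standard basis vector of $\mathbb R^{d_y}$, and let $D_k:=De_k$. Let $N$ be the set of pairs $(W',V')$ with $\|W'-W\|_F\le\epsilon$ and $\|V'-V\|_F\le\epsilon$.

Call a function $\delta=\delta(x)\in\mathbb R^{d_y}$ *attainable* if, for every sufficiently small $t>0$, some $(W_t,V_t)\in N$ satisfies

$$W_t(x+V_tz)=h+t\delta\quad\text{for all }x.$$

The pair $(W_t,V_t)$ only has to stay in $N$. It need not tend to $(W,V)$ as $t\to0$.

**Lemma 1** (Straight lines in output space). *Let Assumption A1 hold. For each $k\in\{1,\dots,d_y\}$, there is a $u\in\mathbb R^{d_x}$ such that $(u^\top s+v^\top z)e_k$ is attainable for all $v\in\mathbb R^{d_z}$ with $\|v\|_2\le\epsilon$.*

**Lemma 2** (One-sided optimality). *Let Assumption A2 hold, and suppose that $L(\cdot,\cdot,\theta)$ is finite on $N$ and is minimized over $N$ at $(W,V)$. If $\delta$ is attainable, then $D\delta$ is integrable and $\mathbb E[D\delta]\ge0$.*

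### 4.1. Proof overview of lemmas

Lemma 2 is the usual first-order condition along a half-line. The new step is Lemma 1. We take a unit vector $u$ with $Wu=\lambda e_k$ and $\lambda\ge0$, and set

$$W_t:=W+t\,e_ku^\top,\qquad V_t:=V+\frac{t}{\lambda+t}\,uv^\top.\tag{4}$$

The $k$-th output now reads the direction $u$ with weight $\lambda+t$, which cancels the denominator. Since $t/(\lambda+t)\le1$, the change in $V$ has norm at most $\|v\|_2$, whatever the value of $\lambda$.

Eq. (4) builds on earlier ideas. When $\lambda=0$, the matrix $V_t$ is the null-space perturbation of Kawaguchi and Bengio (2019), whose analogue for linear networks appears in Laurent and von Brecht (2018). Ha, Liu, and Barber (2018) move two factors along a null vector at different scales, in the rank-deficient branch of a Hessian argument. For invertible $W$, the factor $1/(\lambda+t)$ is the one given by the formula of Sherman and Morrison (1950). Levin, Kileel, and Boumal (2022) study in general how optimality conditions pass through a parametrization. What we add is the use of the single exact curve (4) in place of both branches of Section 2.3.

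### 4.2. Proof overview of theorems

Varying $W$ alone shows that moving an output along a coordinate of $s$ costs nothing to first order. Lemma 1 lets us attach to such a move a small multiple of any coordinate of $z$, with either sign. Hence moving along $z$ also costs nothing to first order, and convexity gives Theorem 1. The argument takes no derivative in $V$ and uses local minimality at the given point only. Theorem 2 then follows from the Pythagorean theorem.

One might hope to avoid derivatives altogether by using local openness of the parametrization (Nouiehed & Razaviyayn, 2018). The following example, adapted from Laurent and von Brecht (2018), shows that convexity alone is not enough. Take $d_x=d_y=d_z=1$, $z=1-x$, $\ell(h,y)=|h-y|$, and the two data points $(x,y)=(1,0),(0,1)$. Then $2L=|W|+|WV-1|\ge1$ whenever $|V|\le1$. Thus $W=V=0$ is a local minimum of value $1/2$, whereas $L^*_{\{x,z\}}=0$.

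## 5. Conclusion

This paper proved the theorem of Kawaguchi and Bengio (2019) from one rank-one identity, with no case analysis and no auxiliary local minima. Like the earlier proof, ours needs $V$ to be unconstrained, because the update $uv^\top$ in Eq. (4) need not preserve a structure such as convolution. Constrained $V$ is left to future work.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Since $d_y-1<d_x$, some unit vector $u$ is orthogonal to all rows of $W$ other than the $k$-th. Thus $Wu=\lambda e_k$, and we choose the sign of $u$ so that $\lambda\ge0$. For $0<t\le\epsilon$ and $\|v\|_2\le\epsilon$, the pair in Eq. (4) lies in $N$, because $0<t/(\lambda+t)\le1$. Since $W_tu=(\lambda+t)e_k$,

$$W_t(x+V_tz)=W_ts+\frac{t}{\lambda+t}(W_tu)\,v^\top z=h+t\,(u^\top s+v^\top z)\,e_k.\qquad\square$$

**Proof of Lemma 2.** For small $t>0$, the quotient $\bigl(\ell(h+t\delta,y)-\ell(h,y)\bigr)/t$ is integrable, with mean $\bigl(L(W_t,V_t,\theta)-L(W,V,\theta)\bigr)/t\ge0$. By Assumption A2, it decreases pointwise to $D\delta$ as $t\downarrow0$. Both claims follow from the monotone convergence theorem. $\square$

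## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** Choose $\epsilon$ small enough that the hypothesis of Lemma 2 holds, and fix $k$. For every $p\in\mathbb R^{d_x}$, the function $(p^\top s)e_k$ is attainable via $(W+te_kp^\top,V)$. Lemma 2, applied to $p$ and $-p$, gives $\mathbb E[D_ks]=0$. Lemmas 1 and 2 then give

$$0\le\mathbb E\bigl[D_k(u^\top s+v^\top z)\bigr]=\mathbb E\bigl[D_k\,v^\top z\bigr]\qquad\text{whenever }\|v\|_2\le\epsilon.$$

Applying this to $v$ and $-v$ yields $\mathbb E[D_kz]=0$. Since $x=s-Vz$, we also have $\mathbb E[D_kx]=0$.

Now let $f=R^{(1)}x+R^{(2)}z$ for arbitrary $R^{(1)}$ and $R^{(2)}$. By convexity,

$$\ell(f,y)\ge\ell(h,y)+D(f-h).$$

Because $f-h$ is linear in $(x,z)$, the last term is integrable with mean zero. Hence $\mathbb E[\ell(f,y)]\ge L(W,V,\theta)$, with equality at $(R^{(1)},R^{(2)})=(W,WV)$. This proves the equality in Eq. (3), and restricting to $R^{(2)}=0$ proves the inequality. $\square$

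**Proof of Theorem 2.** By Theorem 1, $mL(W,V,\theta)$ is the squared norm of the least-squares residual of $Y$ on the columns of $[X\ \ Z]$. Their span is the orthogonal direct sum of the column spaces of $X$ and $P_N[X]Z$. Therefore,

$$mL(W,V,\theta)=\|Y\|_F^2-\|P[X]Y\|_F^2-\bigl\|P[P_N[X]Z]\,Y\bigr\|_F^2,$$

and $\|Y\|_F^2-\|P[X]Y\|_F^2=\|P_N[X]Y\|_F^2$. $\square$

## Appendix C. On the assumption on the output dimension

Kawaguchi and Bengio (2019, Appendix C) regard $d_z<\min(d_x,d_y)$ as an obstruction to their theorem. Theorem 1 shows that it is not one when $d_y\le d_x$. Conversely, the equality in Eq. (3) can fail for every choice of dimensions with $d_y>d_x$ and $d_z\ge1$.

To see this, take the squared loss and let $x$ be uniform on $\{-1,1\}^{d_x}$. Set

$$z(x,\theta)=(1,0,\dots,0)^\top\in\mathbb R^{d_z},\qquad y=(x^\top,1,0,\dots,0)^\top\in\mathbb R^{d_y}.$$

Since $y$ is linear in $(x,z)$, we have $L^*_{\{x,z\}}=0$. On the other hand, every $W$ has only $d_x$ columns, so some unit vector $a$ supported on the first $d_x+1$ coordinates satisfies $a^\top W=0$. Those coordinates of $y$ are orthonormal in $L^2(\mu)$, and so

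$$L(W,V,\theta)\ge\mathbb E\bigl[(a^\top(h-y))^2\bigr]=\mathbb E\bigl[(a^\top y)^2\bigr]=1.$$

The value $1$ is attained at $W=[I_{d_x}\ \ 0]^\top$ and $V=0$. This point is therefore a global minimum of $L$ whose value exceeds $L^*_{\{x,z\}}$.
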